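# On the number of interferers in common-rate channel allocation: an approximation threshold at three for backlogged users

Claude

*Autonomous unpublished manuscript*

**Keywords:** Radio resource allocation; Interference; Approximation scheme; Computational complexity

## Abstract

A base station that allocates several channels to a user must transmit at one rate on all of them. The resulting allocation problem is NP-hard when the achievable rates are arbitrary. We ask how many interfering base stations it takes to make the problem hard. Our setting has a fixed table of at least two rates, no demand bounds, frequency-flat gains, and interferers whose powers may vary arbitrarily by channel. For every such table we prove that, unless P = NP, a polynomial-time approximation scheme exists if and only if there are at most two interferers. With equal user weights, the problem is polynomial for two interferers and APX-hard for three. With arbitrary weights, it is NP-hard already for one interferer. For two it has an efficient approximation scheme but, unless P = NP, no fully polynomial one.

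## 1. Introduction

In the downlink of a 4G or 5G cell, the base station (BS) divides its channels among the users in every time slot. A user is served at a single rate, which each of its channels must support. Zhao and Yuan (2024) call the problem of maximizing the weighted sum rate under this rule channel allocation with common rate (CACR). They prove it NP-hard, even without demand bounds, and compare several integer programming formulations.

Their hardness proof chooses the achievable rate of each user on each channel freely. Their test instances have far more structure. There, the channels differ only because the surrounding BSs interfere with them to different degrees, and the instances with six interferers turn out to be harder than those with two. This suggests a question: how does the complexity of CACR depend on the number of interferers?

We answer it for backlogged users, that is, without demand bounds. The gains do not depend on the channel, each interferer may use any power on any channel, and the rate table is arbitrary but fixed, with at least two rates. With one interferer, all users rank the channels in the same order, and yet the problem is NP-hard. With two, it can be approximated within $1-\varepsilon$ in time $f(\varepsilon)$ times a polynomial, and solved exactly in polynomial time if the weights are equal. With three, it is APX-hard even for equal weights.

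The approximation scheme rests on two facts. If many users can reach a given utility on a channel, a slight random perturbation of any solution almost certainly reaches it. With two interferers, the remaining interactions between users form a graph of bounded pathwidth. A third interferer destroys this structure, because the users can then compete in one order at a low rate and in an unrelated order at a high rate.

## 2. Literature review

Scheduling with one rate per user has been studied by Kwan et al. (2009), Zhang et al. (2012), Huang et al. (2021), and Zhao and Yuan (2024). Zhang et al. prove NP-hardness for a more general model and give a greedy $1/2$-approximation. Without demand bounds, CACR is monotone submodular maximization over a partition matroid, so the ratio $1-1/e$ follows from Calinescu et al. (2011). Zhao and Yuan note that the problem is tractable when each user sees identical channels, which is our case of no interferers. We know of no approximation scheme or hardness result for CACR in terms of the number of interferers.

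With $B$ interferers, the channels supporting a user at a given rate lie in a halfspace of $\mathbb R^B$. The closest mathematical work is therefore on covering as many points as possible by a given number of halfspaces. That problem is polynomial in the plane, by the dynamic program of Har-Peled and Lee (2012). It has an approximation scheme in $\mathbb R^3$ (Chaplick et al., 2018) and is APX-hard in $\mathbb R^4$ (Badanidiyuru et al., 2012). Bhore et al. (2026) give the most recent results. In CACR, each user selects one of several parallel halfspaces, and these carry different utilities. The results above do not cover this, and we find that APX-hardness starts one dimension earlier.

With one interferer, the objective is the area of a union of rectangles anchored at the origin. Under a cardinality constraint, this problem is polynomial in the plane and becomes NP-hard for three-dimensional boxes (see Bringmann et al., 2017). The common-rate constraint makes it hard in the plane.

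Our algorithms use several known ideas. The exact algorithm extends the usual sweep along an envelope of lines. The approximation scheme uses shifting (Hochbaum and Maass, 1985) and convex layers (Chazelle, 1985). The idea of satisfying long clauses at random and short ones by dynamic programming appears in Dell et al. (2017), for satisfiability instances of bounded clique-width.

## 3. Problem definition

There are $I$ users, $L$ channels, and rates $0<v_1<\dots<v_R$. User $i$ has weight $w_i>0$. The vector $P_\ell\in\mathbb Q^B_{\ge0}$ lists the powers of the $B$ interferers on channel $\ell$. The serving BS uses the same power on all channels. After division by the received signal power, user $i$ has noise $\sigma_i>0$ and interference gains $a_i\in\mathbb Q^B_{\ge0}$. Its inverse signal-to-interference-and-noise ratio on channel $\ell$ is thus $\sigma_i+\langle a_i,P_\ell\rangle$.

The rates come with thresholds $t_1>\dots>t_R>0$, and we set $t_{R+1}=0$. Channel $\ell$ *supports* rate $r$ for user $i$ if

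$$\sigma_i+\langle a_i,P_\ell\rangle\le t_r. \tag{1}$$

Let $r_{i\ell}$ be the largest such $r$, or zero if there is none.

A solution selects a rate index $x_i$ for each user. The user then *offers* utility $w_iv_{x_i}$ on every channel supporting that rate, and each channel goes to the best offer. With $\max\emptyset=0$, the objective is to maximize

$$F(x)=\sum_{\ell=1}^L\max\{w_iv_{x_i}: x_i\le r_{i\ell}\}. \tag{2}$$

We call this problem CACR($B$) and denote its optimum by OPT. All data are rational. The table $(v_r,t_r)_{r\le R}$ is fixed, with $R\ge2$, while the weights, noises, gains, and powers form the input. Since an interferer may be silent, CACR($B$) is a special case of CACR($B+1$).

A polynomial-time approximation scheme (PTAS) achieves ratio $1-\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. It is efficient (an EPTAS) if the degree of the polynomial does not depend on $\varepsilon$. It is fully polynomial (an FPTAS) if the time is also polynomial in $1/\varepsilon$.

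**Remark 1.** In the test instances of Zhao and Yuan (2024), an interferer is either on or off on each channel. There are then at most $2^B$ types of channel, and for fixed $B$ one can enumerate a user and a rate for each type. Our hardness results therefore need interferers that vary their power level by channel. □

## 4. Problem complexity

### 4.1. Common ingredients

The reductions use only the two lowest rates, called *low* and *high*. We scale them to $v_1=1$ and $v_2=\beta>1$. Fix an integer $\Lambda\ge2$ with $(t_1-t_2)/(\Lambda-1)<t_2-t_3$. The first lemma lets us specify a user by a direction and two thresholds.

**Lemma 1.** *Let $d\in\mathbb Q^B_{\ge0}$, $\theta_1>0$, and $0\le\theta_2\le\theta_1/\Lambda$. There is a user for which channel $\ell$ supports rate $r\in\{1,2\}$ exactly when $\langle d,P_\ell\rangle\le\theta_r$, and for which no channel supports a higher rate.*

**Proof.** Put $\lambda=(t_1-t_2)/(\theta_1-\theta_2)$, $a=\lambda d$, and $\sigma=t_2-\lambda\theta_2$. Then $\sigma+\lambda\theta_r=t_r$ for $r=1,2$. Moreover, $\lambda\theta_2\le(t_1-t_2)/(\Lambda-1)$, so $\sigma>t_3\ge0$. □

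A selected rate that no channel supports can be replaced by the low rate without loss. We assume throughout this section that this has been done.

We reduce from maximum independent set. Let $G=(V,E)$ have no isolated vertices, and let $\alpha(G)$ be its independence number. An *option system* for $G$ consists of users that each choose one of two options. Some pairs of options are in *conflict*, and some options carry a *bonus*.

- Each edge has a *wire*, which is a sequence of at least two users. Each of them has a backward and a forward option. The forward option of a user conflicts with the backward option of the next. The first backward option and the last forward option are the *ends* of the wire, and one end belongs to each endpoint of the edge.
- Each vertex $v$ has $\deg(v)+1$ users called *guards*. Their first options alternate with the $\deg(v)$ ends belonging to $v$ along a *vertex path*, which starts and finishes with a guard. Consecutive options on this path conflict. The second option of a guard has no conflict.
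- Option $j$ has bonus $b_j=1$ if it lies on a vertex path, and $b_j=0$ otherwise.

Let $z_j\in\{0,1\}$ indicate whether option $j$ is chosen. Write $b(z)=\sum_jb_jz_j$. Let $\kappa(z)$ count the *violated* conflicts, namely those with both options chosen.

**Lemma 2.** *The maximum of $b(z)-\kappa(z)$ is $2|E|+\alpha(G)$. From any $z$, an independent set of size at least $b(z)-\kappa(z)-2|E|$ can be found in polynomial time.*

**Proof.** We first remove all violations without decreasing $b-\kappa$. If a conflict on a vertex path is violated, switch the guard involved. This lowers $b$ by one and $\kappa$ by at least one.

Suppose no such violation remains, but the conflict between users $h$ and $h+1$ of a wire is violated. Let users $1,\dots,h$ choose backward, and let the two guards next to the first end choose their second options. No violation is created, and at least one disappears. If the first end was already chosen, these guards do not change and neither does $b$. Otherwise $b$ gains one and loses at most two.

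Now let $\kappa(z)=0$. If the first end of a wire is not chosen, all its users choose forward, so its last end is chosen. The path of $v$ collects at most $\deg(v)+1$, with equality only if all its guard options and none of its ends are chosen. The vertices with equality therefore form an independent set, of size at least $b(z)-2|E|$.

Conversely, take an independent set. Choose exactly the guard options on the paths of its vertices, and exactly the ends on all other paths. Each wire must then provide one or both of its ends. For one end, all its users choose the same direction. For both ends, the first user chooses backward and the others forward. There is no violation, and the bonus is $2|E|$ plus the size of the set. □

### 4.2. Three interferers

**Proposition 3.** *CACR(3) is APX-hard, even when all weights are equal.*

**Proof.** Maximum independent set is APX-hard in cubic graphs (Alimonti and Kann, 2000). Let $G$ be cubic with $n$ vertices, and use wires of two users. There are $N=7n$ users, each with exactly one option on a vertex path. That option will be its low rate, and the other option its high rate. All weights are one.

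Number the low options $1,\dots,N$ by concatenating the vertex paths. Number the high options $1,\dots,N$ so that the two in each wire are consecutive. Conflicting options now have consecutive numbers. If a user's high option has number $p$ and its low option has number $p'$, apply Lemma 1 with

$$d=(1,p,p'),\qquad \theta_2=2Np-p^2,\qquad \theta_1=\Lambda N^2+2Np'-p'^2.$$

This is allowed because $0\le\theta_2\le N^2\le\theta_1/\Lambda$. For $e,f\in\{1,\dots,N\}$ with $|e-f|\le1$, we define two kinds of channel.

- A *high channel* has $P=(ef,\,2N-e-f,\,0)$. Then $\langle d,P\rangle=\theta_2+(p-e)(p-f)\le2N^2$. It supports the low rate for every user, and the high rate exactly when $p\in\{e,f\}$.
- A *low channel* has $P=(\Lambda N^2+ef,\,0,\,2N-e-f)$. Then $\langle d,P\rangle=\theta_1+(p'-e)(p'-f)>N^2$. It never supports the high rate, and supports the low rate exactly when $p'\in\{e,f\}$.

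Add one user with $d=(1,0,0)$, $\theta_2=0$, and $\theta_1=N^2$. It offers utility one on exactly the high channels. Hence a high channel yields $\beta$ if high option $e$ or $f$ is chosen, and one otherwise. A low channel yields one if low option $e$ or $f$ is chosen, and zero otherwise.

Write $\beta-1=\mu/\nu$ with positive integers $\mu$ and $\nu$. A *bundle* consists of $\mu$ copies of a low channel or $\nu$ copies of a high channel. Up to a constant, a bundle for two options $j,j'$ yields $\mu(z_j+z_{j'}-z_jz_{j'})$, and a bundle for one option (the case $e=f$) yields $\mu z_j$.

Create one bundle for each conflict. For an option $j$ involved in $c_j\le2$ conflicts, also create $2+b_j-c_j$ bundles for $j$ alone. Exactly $N$ options are chosen, so

$$F=C+\mu\,\bigl(2N+b(z)-\kappa(z)\bigr),$$

where $C=O(n)$ is the number of high channels. As $\alpha(G)\ge n/4$, we have $\mathrm{OPT}=O(\alpha(G))$. By Lemma 2, a solution of value $\mathrm{OPT}-\mu\Delta$ gives an independent set of size at least $\alpha(G)-\Delta$. This is an L-reduction. □

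### 4.3. One and two interferers

With fewer interferers we reduce from independent set in planar graphs, which is NP-hard (Garey et al., 1976). We first place the option system on a grid.

**Lemma 4.** *For planar $G$, one can construct in polynomial time an option system and a placement of its options at distinct points of a grid with rows $1,\dots,H$ and columns $1,\dots,S$, such that:*

1. *$H$ and $S$ are polynomial in $|V|$;*
2. *each user has a position $(k,s)$, and its options lie in column $s$ of rows $k$ and $k+1$;*
3. *conflicting options lie in the same row, with no option between them.*

**Proof.** A planar graph has a visibility representation with positive integer coordinates of size $O(|V|)$, computable in polynomial time (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). In it, the vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment.

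Number the edges $e=1,\dots,|E|$, and let $W=3|E|+3$. Move edge $e$ from column $s$ to column $Ws+3e$. Replace each vertex segment $[s_1,s_2]$ by $[Ws_1,Ws_2+W-1]$, and double all row numbers. The result is again a visibility representation. Its vertices lie in even rows, and its edges lie in distinct columns divisible by three.

For an edge in column $s$ between rows $y<y'$, place wire users at $(k,\,s+(k\bmod2))$ for $k=y,\dots,y'-1$, each with its backward option in row $k$. In every intermediate row, the two conflicting options occupy columns $s$ and $s+1$.

For a vertex in row $y$, place a guard at $(y,s+2)$ for the column $s$ of each incident edge, and one at $(y,s-1)$ for the smallest such $s$. Their first options lie in row $y$, within the vertex segment. Guards use columns congruent to two modulo three, which no wire uses. Since no other edge meets the vertex segment, the options on it are exactly those of the vertex path, in order. □

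Next we create conflicts among options whose channel sets are nested. Option $j$ will offer utility $h_j$ on an initial part of a list of channels. Each channel will also have a *floor*, which is an offer that is always available.

**Lemma 5.** *Let $h_1>\dots>h_m>h_{m+1}>0$ have gaps $g_j=h_j-h_{j+1}\ge2\tau>0$. Let $A_j\ge3g_j$ for $j\le m$, and let $\mathcal C\subseteq\{1,\dots,m-1\}$. There is a list of channels with nonincreasing floors $f_\ell\in[h_{m+1},h_1]$, divided into consecutive nonempty blocks $1,\dots,m$, with the following properties. Block $j$ has at most $A_j/g_j+2$ channels. If $j(\ell)$ denotes the block of channel $\ell$, then for all $z\in\{0,1\}^m$,*

$$\sum_\ell\max\Bigl\{f_\ell,\ \max_{j\ge j(\ell)}h_jz_j\Bigr\}=\sum_\ell f_\ell+\sum_{j=1}^mA_jz_j-\tau\sum_{j\in\mathcal C}z_jz_{j+1}. \tag{3}$$

**Proof.** Obtain $A'_j$ from $A_j$ by subtracting $g_j+\tau$ if $j\in\mathcal C$, and subtracting $\tau$ if $j-1\in\mathcal C$. Then $A'_j\ge g_j$. With $n_j=\lceil A'_j/g_j\rceil$, we have $\tau\le g_j/2\le A'_j/n_j\le g_j$.

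Block $j$ starts with $n_j$ channels of floor $h_j-A'_j/n_j\in[h_{j+1},h_j-\tau]$. Among options $j,\dots,m$, only $j$ exceeds this floor. These channels thus yield $A'_jz_j$ in total above their floors.

If $j\in\mathcal C$, the block ends with one more channel, of floor $h_{j+1}-\tau>h_{j+2}$. Above its floor, this channel yields

$$(g_j+\tau)z_j+\tau z_{j+1}-\tau z_jz_{j+1}.$$

The floors are nonincreasing along the list, and summing the contributions gives (3). □

In both reductions below, we take the system of Lemma 4 and set

$$\delta=\frac{\beta-1}{S},\qquad \tau=\frac\delta2,\qquad A_j=3\beta\,w(j)+\tau b_j, \tag{4}$$

where $w(j)$ is the weight of the user owning option $j$. The utility $h_j$ of the option is $w(j)$ or $\beta w(j)$. Hence $3g_j\le3h_j\le A_j\le3\beta h_j+\tau$. Each user chooses exactly one option, so $\sum_jA_jz_j$ equals a constant plus $\tau b(z)$.

**Proposition 6.** *CACR(1) is NP-hard.*

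**Proof.** Give the user at $(k,s)$ weight $\beta^k(1+\delta s)$. Its option in row $k$ is low, and its option in row $k+1$ is high. Then any option in row $k$ and column $s$, whether low or high, has utility $\beta^k(1+\delta s)\in(\beta^k,\beta^{k+1}]$.

Sort the options by decreasing utility $h_1>\dots>h_m$, and put $h_{m+1}=\beta^{k_0}$ for the lowest occupied row $k_0$. Conflicting options are consecutive in this order. For option $j$ in row $k$, we have $g_j\ge\delta\beta^k\ge\max\{2\tau,\ \delta h_j/\beta\}$. Apply Lemma 5 with (4) and with $\mathcal C$ representing the conflicts. Each block has $O(S)$ channels.

Number the channels in list order, and let $P_\ell=\Lambda^\ell$. All users have direction $d=1$. The threshold of option $j$ is the power on the last channel of block $j$. A user's high option precedes its low option, so $\theta_2\le\theta_1/\Lambda$ and Lemma 1 applies. Option $j$ is supported on exactly the blocks $1,\dots,j$.

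For each channel $\ell$, add a *floor user* of weight $f_\ell$, with $\theta_2=0$ and $\theta_1=P_\ell$. As the floors are nonincreasing, the best offer of the floor users on channel $\ell$ is $f_\ell$. By (3),

$$F=C+\tau\,\bigl(b(z)-\kappa(z)\bigr) \tag{5}$$

for a known constant $C$. All numbers have polynomial encoding length, and OPT determines $\alpha(G)$ by Lemma 2. □

The weights above grow exponentially in order to keep the rows apart. A second interferer can separate the rows instead.

**Proposition 7.** *CACR(2) has no FPTAS unless P = NP, even when all weights lie in $[1,\beta^2]$.*

**Proof.** Give the user at $(k,s)$ weight $1+\delta s$. Options in odd rows are low and have utilities in $(1,\beta]$. Options in even rows are high and have utilities in $(\beta,\beta^2]$. Apply Lemma 5 with (4) to each occupied row separately, taking $h_{m+1}=1$ in odd rows and $h_{m+1}=\beta$ in even rows. All gaps are at least $\delta$, so the total number $L$ of channels is polynomial.

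Let $D=\Lambda(H^2+2)$. For the $\ell$th channel of row $k$, define

$$y_{k\ell}=\frac{\ell}{L+1}+D\cdot(k\bmod2),\qquad P_{k\ell}=(k^2+y_{k\ell},\ H-k).$$

For a direction $d=(1,2c)$ with $0\le c\le H$,

$$\langle d,P_{k\ell}\rangle=\psi(c)+(k-c)^2+y_{k\ell},\qquad \psi(c)=2cH-c^2\in[0,H^2]. \tag{6}$$

The user at $(k,s)$ gets $c=k+\frac12$. If one of its options lies in row $k'$, and the block of that option ends with channel $\ell$, the threshold of the option is $\psi(c)+\frac14+y_{k'\ell}$. Then $\theta_2\le H^2+2$ and $\theta_1\ge D$, so Lemma 1 applies. The floor user of channel $\ell$ in row $k$ has that channel's floor as its weight, and gets $c=k$, $\theta_2=0$, and $\theta_1=\psi(k)+y_{k\ell}$.

By (6), each option and each floor user is supported on exactly the intended initial part of its own row. It is supported nowhere in another row of the same parity, because the square in (6) grows by at least two while $y$ falls by less than one. If it belongs to an even row, it is supported nowhere in an odd row, since $D>2$. If it belongs to an odd row, it offers at most $\beta$ and exceeds no floor of an even row.

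Thus (3) holds in each row, and summing gives (5) again. The values in (5) differ by multiples of $\tau$, and $\mathrm{OPT}\le\beta^2L$. An approximation with $\varepsilon=\tau/(2\beta^2L)$ is therefore optimal, and $1/\varepsilon$ is polynomial in $|V|$. □

## 5. Algorithms for at most two interferers

### 5.1. An exact algorithm

Let $B=2$. Represent channel $\ell$ by the point $(\xi_\ell,\eta_\ell)=(P_{\ell1}-P_{\ell2},\,P_{\ell1}+P_{\ell2})$. For $a_i\ne0$, condition (1) becomes

$$r\le r_{i\ell}\iff\eta_\ell\le s_i\xi_\ell+c_{ir}, \tag{7}$$

where $s_i=(a_{i2}-a_{i1})/(a_{i1}+a_{i2})$ and $c_{ir}=2(t_r-\sigma_i)/(a_{i1}+a_{i2})$. For $a_i=0$, we obtain (7) with horizontal lines above or below all points. Thus each rate of a user is a line, and all lines of one user have the same slope.

We may raise the lines slightly so that none contains a channel point, and then perturb the slopes to make them distinct. This preserves (7) and needs only polynomially many bits. Index the users and channels so that $s_1<\dots<s_I$ and $\xi_1\le\dots\le\xi_L$.

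To allow for rounding, we replace $w_iv_r$ in (2) by arbitrary utilities $u_{ir}\ge0$. Let $U_1<\dots<U_K$ be their distinct positive values, called *levels*. Put $\Delta_k=U_k-U_{k-1}$, with $U_0=0$. User $i$ *serves* the pair $(k,\ell)$ if $u_{ix_i}\ge U_k$ and $x_i\le r_{i\ell}$. Then

$$F(x)=\sum_{(k,\ell)\text{ served by some user}}\Delta_k. \tag{8}$$

**Proposition 8.** *An instance with $B\le2$ and $K$ levels reduces to a longest path problem in an acyclic graph with $O(IRK(L+1)^K)$ arcs. In particular, CACR(2) is solvable in polynomial time when the number of distinct weights is bounded.*

**Proof.** For each $p\in\{0,\dots,L\}^K$, create nodes $(i,p)$ for $0\le i\le I$, and nodes $(i,r,p)$ for each user $i$ and rate $r$. Add arcs of length zero from $(i-1,p)$ to $(i,r,p)$, and from $(i,r,p)$ to $(i,p)$. For each $k$ with $p_k<L$, add an arc from $(i,r,p)$ that increases $p_k$ by one and changes nothing else. Its length is $\Delta_k$ if user $i$ at rate $r$ serves $(k,p_k+1)$, and zero otherwise.

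A path from $(0,(0,\dots,0))$ to $(I,(L,\dots,L))$ selects one rate $x_i$ for each user and passes each pair $(k,\ell)$ once. By (8), its length is at most $F(x)$.

Conversely, fix $x$ and a level $k$. Among the users with $u_{ix_i}\ge U_k$, assign $(k,\ell)$ to the one whose selected line is highest at $\xi_\ell$. Break ties toward the largest index, and use user 1 if there is no such user. If the pair is served at all, then by (7) the assigned user serves it. Since the slopes increase, the assigned user is nondecreasing in $\ell$. One path can therefore pass every pair, at every level, while visiting its assigned user. This path has length $F(x)$.

Finally, $K$ is at most $R$ times the number of distinct weights. □

### 5.2. Pairs with few candidates

Let $N_{k\ell}$ be the set of users that can serve $(k,\ell)$ at some rate. For an integer $M\ge1$, call the pair *short* if $|N_{k\ell}|\le M$, and *long* otherwise. The next lemma gives a path decomposition for the short pairs whose width is independent of $I$ and $L$.

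**Lemma 9.** *For $B\le2$, one can compute in polynomial time sets of users $X_1,\dots,X_I$ such that:*

1. *$|X_i|\le2KM^2+1$ for every $i$;*
2. *for each user $j$, the indices $i$ with $j\in X_i$ form an interval containing $j$;*
3. *for each short pair, $N_{k\ell}$ is contained in some $X_i$.*

**Proof.** Fix a level $k$, and consider the users having a rate of utility at least $U_k$. For such a user $i$, let $c_i$ be the intercept in (7) of its lowest such rate. Then

$$i\in N_{k\ell}\iff c_i+s_i\xi_\ell\ge\eta_\ell.$$

Divide the points $(s_i,c_i)$ into layers. Layer 1 consists of all points on the upper boundary of their convex hull. Layer 2 is obtained in the same way after deleting layer 1, and so on. Let $\varphi_m$ be the concave piecewise linear function through layer $m$. Every point of a later layer has its abscissa in the domain of $\varphi_m$ and lies below its graph.

The set $X_i$ contains $i$. For every level and each of its first $M$ layers, it also contains the $M$ users of that layer nearest to $i$ on each side in index order, or all of them on a side with fewer than $M$. Property 1 is immediate. A user $j\ne i$ enters $X_i$ through its layer exactly when fewer than $M$ users of that layer lie strictly between $i$ and $j$. The indices $i$ with $j\in X_i$ thus form a union of intervals containing $j$, which proves property 2.

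For property 3, consider a short pair with $N_{k\ell}\ne\emptyset$. By concavity, each set

$$J_m=\{s\in\operatorname{dom}\varphi_m:\ \varphi_m(s)+s\xi_\ell\ge\eta_\ell\}$$

is an interval. A user $j$ of layer $m$ belongs to $N_{k\ell}$ exactly when $s_j\in J_m$. Since $\varphi_m$ is linear between consecutive points of the layer, a nonempty $J_m$ contains at least one such $s_j$.

Choose $i\in N_{k\ell}$ in the last layer $m^*$ that meets $N_{k\ell}$. For every $m\le m^*$, we have $c_i\le\varphi_m(s_i)$ and hence $s_i\in J_m$. All these layers therefore meet $N_{k\ell}$, so $m^*\le M$.

Now let $j\in N_{k\ell}$ lie in layer $m$. Both $s_i$ and $s_j$ belong to $J_m$, so every user of layer $m$ strictly between $i$ and $j$ belongs to $N_{k\ell}$. There are fewer than $M$ such users, and thus $j\in X_i$. □

**Lemma 10.** *Let $B\le2$, let $q\ge2$ be an integer, and put $M=\lceil Rq\ln q\rceil$. A solution of value at least $(1-1/q)\,\mathrm{OPT}$ can be found deterministically in time $R^{O(KM^2)}$ times a polynomial in the input size.*

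**Proof.** We first maximize the contribution of the short pairs to (8). Assign each short pair to one set $X_i$ containing $N_{k\ell}$. Whether the pair is served depends only on the rates of the users in $X_i$.

Process $i=1,\dots,I$ in order. For every choice of rates on $X_i$, store the largest value obtainable from the pairs assigned to $X_1,\dots,X_i$. Consecutive choices must agree on $X_{i-1}\cap X_i$, and by property 2 this gives each user a single rate. The dynamic program runs within the stated time and returns a maximizer $x^0$.

Independently for each user, keep $x_i^0$ with probability $1-1/q$, and otherwise draw a rate uniformly. A short pair served under $x^0$ remains served with probability at least $1-1/q$. For a long pair, each of more than $M$ users serves it with probability at least $1/(qR)$. It is therefore left unserved with probability at most

$$\Bigl(1-\frac1{qR}\Bigr)^M\le e^{-M/(qR)}\le\frac1q.$$

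The short-pair value of $x^0$, plus the total value of all long pairs, is at least OPT. The expected value of the random solution is hence at least $(1-1/q)\,\mathrm{OPT}$.

The probability that a pair is unserved is a product over the users, also after some rates have been fixed. We can thus fix the rates one at a time without decreasing the conditional expectation. □

### 5.3. Arbitrary weights

It remains to make the number of levels depend on the accuracy alone.

**Proposition 11.** *CACR(2) has a deterministic EPTAS. For $0<\varepsilon\le1/2$, its running time is $2^{O(\varepsilon^{-4}\log^3(1/\varepsilon))}$ times a polynomial in the input size, where the hidden constant depends on the rate table.*

**Proof.** Let $q=\lceil4/\varepsilon\rceil$, $\rho=v_R/v_1$, and $Q=q\rho$. Give user $i$ the class $\lfloor\log_Qw_i\rfloor$. For each residue modulo $q$, we carry out the following steps, and we return the best result.

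Set aside the users whose class has that residue. The other users fall into groups, each covering $q-1$ consecutive classes. Treat each group $g$ as a separate instance on all $L$ channels, with objective $F_g$ and optimum $\mathrm{OPT}_g$. For some residue, the users set aside receive at most a fraction $1/q$ of the utility in an optimal allocation. For that residue,

$$\sum_g\mathrm{OPT}_g\ge(1-1/q)\,\mathrm{OPT}. \tag{9}$$

Within a group, the utilities differ by a factor of at most $\rho Q^{q-1}\le Q^q$. Round each of them down to the group's smallest utility times a power of $1+1/q$. Each utility keeps at least a fraction $1-1/q$ of its value, and the number of levels becomes $K\le1+2q^2\ln Q$. Lemma 10 now gives a solution $x^g$ with

$$F_g(x^g)\ge(1-1/q)^2\,\mathrm{OPT}_g. \tag{10}$$

Combine these solutions into $x$, giving arbitrary rates to the users set aside. The weights in different groups differ by a factor greater than $Q$, so their utilities differ by a factor greater than $q$. On any channel, the best offers of the groups therefore sum to at most $1+q^{-1}+q^{-2}+\dots$ times the largest of them. Hence

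$$F(x)\ge(1-1/q)\sum_gF_g(x^g). \tag{11}$$

Together, (9)–(11) give $F(x)\ge(1-1/q)^4\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}$. Lemma 10 is called at most $qI$ times, each time with $KM^2=O(q^4\log^3q)$. □

**Remark 2.** The algorithms use only representation (7). They therefore also apply whenever all users rank the channels in the same order: place the channels on a vertical line and use horizontal lines for the rates. They likewise apply to one interferer together with a serving power $P^0_\ell>0$ that varies by channel. In that case, the left-hand side of (1) is a linear function of $(1/P^0_\ell,\,P_\ell/P^0_\ell)$. □

### 5.4. Summary

Without interferers, it is optimal to give all channels to the user with the best supported offer. Table 1 collects this observation and Propositions 3, 6, 7, 8, and 11.

**Table 1.** Complexity of CACR($B$) for any fixed table of at least two rates, without demand bounds.

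| Interferers | Equal weights | Arbitrary weights |
|---|---|---|
| $B=0$ | Polynomial | Polynomial |
| $B=1$ | Polynomial | NP-hard; EPTAS |
| $B=2$ | Polynomial | EPTAS; no FPTAS unless P = NP |
| $B\ge3$ | APX-hard | APX-hard |

**Corollary 12.** *Suppose P ≠ NP, and fix a table of at least two rates. Then CACR($B$) is solvable in polynomial time if and only if $B=0$, and has a PTAS if and only if $B\le2$. With equal weights, it is solvable in polynomial time if and only if $B\le2$.*

## 6. Conclusions and future work

For backlogged users and flat gains, we have determined how many interferers make common-rate allocation hard. One suffices for NP-hardness, and exactly three are needed to rule out an approximation scheme, assuming P ≠ NP. Neither threshold depends on the fixed rate table, as long as it has at least two rates.

Several questions remain. The hardness results carry over to CACR with demand bounds, which contains our problem as a special case, but the algorithms do not handle such bounds. Proposition 6 uses exponentially large weights and leaves open whether one interferer admits an FPTAS. Finally, our running times are far from what a real-time scheduler requires. It would be useful to know whether the decomposition of Lemma 9 has small width on measured channel data.
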